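## A GEOMETRICALLY CONVERGENT ALGORITHM FOR LINEAR PROGRAMS WITH REVERSE CONVEX CONSTRAINTS THAT USES ONLY THE INDICES OF VIOLATED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

A reverse convex constraint removes an open convex set from the feasible region. We minimize a linear function over an $n$-dimensional polytope under any number $p$ of such constraints, when all that can be learned about a point is which constraints it violates.

We give an algorithm that either detects infeasibility or generates a sequence whose distance to the optimal set tends to zero geometrically in the number of points tested. No smoothness, nondegeneracy or constraint qualification is assumed. A second version is told only one violated constraint, chosen arbitrarily. If some points are feasible with margin $\varepsilon$, it finds a feasible point as good as all of them, up to $O(\varepsilon)$, in $O(n^2N\ln(2n/\varepsilon))$ queries, where $N$ is a weighted count of the faces of the polytope. For every nondegenerate polytope, every $p\ge2$ and all small $\varepsilon$, this last bound is optimal up to a factor depending only on $n$. Our bounds count queries, not arithmetic operations.

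### 1. INTRODUCTION

We study the problem

$$(\mathrm R_p)\qquad \text{Min } f(x)\quad\text{s.t.}\quad Ax\le b,\qquad g_i(x)\ge0\quad(i=1,\dots,p),$$

where $f$ is linear, $S=\{x\in R^n: Ax\le b\}$ is a polytope, and each set $G_i=\{x:g_i(x)<0\}$ is open and convex. The last assumption holds if $g_i$ is convex, or merely quasiconvex and upper semicontinuous.

For $p=1$, convex $g_1$ and nondegenerate $S$, Muu [14] gave a conical branch and bound algorithm based on exact line searches. His theorem says that it either terminates or generates a sequence with at least one optimal cluster point. It needs no constraint qualification, and it gives no rate. For $p=1$ there are also finite methods, which use the fact that some optimal solution lies on an edge of $S$; see Hillestad and Jacobsen [6] and Kuno and Shiguro [8].

For $p\ge2$ the edge property fails. The constraints can be merged into one at the price of a nonlinear convex constraint (see Tuy [16]), but the polyhedral structure is then lost. The methods that keep this structure go back to Ueing [18] and to Hillestad and Jacobsen [7]; see Bunin [3] for a later version. Under regularity assumptions, they enumerate the possible active sets and solve, for each of them, a convex program in which the active inequalities are reversed.

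Our method solves no such programs, and it uses no function values, subgradients or line searches. It works with either of two kinds of query. A *test* of a point $x\in R^n$ returns the set of all $i$ with $g_i(x)<0$. An *index query* at $x\in S$ either reports that $x$ is feasible or returns one such $i$, which may be chosen by an adversary.

Index queries were studied by Bei, Chen and Zhang [1] for hidden *linear* constraints. They gave an algorithm that is polynomial in fixed dimension, and a lower bound of order $p^{\lfloor n/2\rfloor}$ on the number of queries. Goldberg and Marmolejo-Cossío [4] treated the related problem of learning a convex partition of a simplex to accuracy $\varepsilon$ from the labels of points. In fixed dimension their number of queries is polynomial in the number of parts and in $\ln(1/\varepsilon)$, with degrees that grow with the dimension.

Let $N_d$ be the number of $d$-dimensional faces of $S$, counting $S$ itself as a face, and put

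$$(1.1)\qquad r=\min\{n,p\},\qquad N=\sum_{d=0}^{r}N_d\sum_{j=0}^{d}\binom{p+1}{j}.$$

Theorem 1 extends the convergence theorem of [14] to every $p$ and every polytope, using tests only. For a feasible problem the whole sequence approaches the optimal set at a geometric rate, whose ratio depends only on $S$ and $p$. Theorem 2 shows that $O(r^2N\ln(2n/\varepsilon))$ index queries suffice to compete with all points that are feasible with margin $\varepsilon$. Theorem 3 shows that $c^nN\ln(1/\varepsilon)$ queries are necessary for this task, even with randomization, when $S$ is nondegenerate, $p\ge2$ and $\varepsilon$ is small. Here $c>0$ is an absolute constant.

In particular, on a cube of fixed dimension, for $p\ge 2$ and small $\varepsilon$, the number of index queries needed has exact order $p^n\ln(1/\varepsilon)$. This holds for hidden linear constraints as well as for reverse convex ones. For $p=1$ our method reduces to a search along edges, so the advance over earlier work concerns $p\ge2$.

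Several ingredients are borrowed. Convex hulls of equally labelled points are used in [1] and [4], and reductions to faces of low dimension in [4] and [6]. Cutting through a centroid is due to Levin [11] and Newman [15], and cutting planes in a space of separating functions were used for learning by Maass and Turán [12]. Lemma 2.2 uses the standard nerve construction (see [2]); the region enclosed by $d+1$ convex sets in $R^d$ is studied in [9]. The new point is Lemma 2.3: there is always a point at which *every* possible answer substantially reduces one of a short list of volumes, or reveals a label new to the current face.

### 2. DESCRIPTION OF THE METHOD

After an affine change of variables we may assume that $S$ has dimension $n\ge1$ and lies in $[0,1]^n$. Distances are measured in the maximum norm $\|\cdot\|$, whose unit ball is $C=[-1,1]^n$. The Euclidean norm is written $|\cdot|$, and $\operatorname{co}$ denotes the convex hull. For any family of sets $X_i$ we write $X_I=\bigcap_{i\in I}X_i$. Let $D$ be the feasible set of $(\mathrm R_p)$, $D^*$ its optimal set, $\gamma$ its optimal value, and $L$ the Lipschitz constant of $f$.

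A *trial* assigns to a point $x\in S$ a label in $\{0,1,\dots,p\}$. Given an accuracy $0<\varepsilon\le1/2$, we use one of two labelling rules.

*Rule T.* Let $\Sigma=\{y: y_j\ge-1 \text{ for all } j,\ \sum_j y_j\le n\}$. This is a simplex with $C\subset\Sigma\subset2nC$. Test the $n+1$ vertices of $x+\varepsilon\Sigma$. If they all violate a common constraint, the label is the index of such a constraint. Otherwise it is $0$.

*Rule I.* Make an index query at $x$. The label is the index returned, or $0$ if $x$ is feasible.

Let $Q_i$ be the convex hull of the points that have received the label $i$ so far. The core of the method is a *covering procedure*. It starts with all $Q_i$ empty and chooses trials so that, when it ends,

$$(2.1)\qquad S\subset\bigcup_{i=0}^p\,(Q_i+\varepsilon C).$$

Granting this procedure for now, the algorithm is as follows.

*Initialization.* Choose Rule T or Rule I, and put $\varepsilon_0=1/(2n)$.

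*Step $k$* $(k=0,1,\dots)$. Run the covering procedure afresh with $\varepsilon=\varepsilon_k$. If the label $0$ has occurred, let $z^k$ minimize $f$ among the points with this label. If it has not occurred and Rule T is in use, stop and declare the problem infeasible. In all other cases put $\varepsilon_{k+1}=\varepsilon_k^2$ and go to Step $k+1$.

The rest of this section describes the covering procedure. Nothing in it depends on how the labels are assigned.

*The covering procedure*

Put $\delta=\varepsilon/(2n)$. First make a trial at each vertex of $S$. Then treat the faces of dimension $d=1,\dots,r$, in order of increasing dimension. The aim for a $d$-dimensional face $F$ is

$$(2.2)\qquad F\subset\bigcup_{i=0}^p\,(Q_i+2d\delta C).$$

This already holds for the vertices. While $F$ is being treated we maintain the sets

$$V_i=F\cap\big(Q_i+2(d-1)\delta C\big),\qquad W_i=F\cap(V_i+\delta C),\qquad U=F\setminus\bigcup_i W_i .$$

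By (2.2) for the facets of $F$, the sets $V_i$ cover the relative boundary $\partial F$. Trials are made in $F$ as long as

$$(2.3)\qquad \operatorname{vol}U\ge\delta^d\operatorname{vol}F,$$

where volumes are $d$-dimensional. Once (2.3) fails, (2.2) holds. Indeed, for any $x\in F$ the set $(1-\delta)x+\delta F$ is then too large to lie in $U$, so $x$ is within distance $\delta$ of some $W_i$.

*The selection rule*

For $I\subset\{0,\dots,p\}$ with $2\le|I|\le d$, let $E_I$ be the space of tuples $\ell=(\ell_i)_{i\in I}$ of affine functions on $F$ with $\sum_{i\in I}\ell_i\equiv0$. Its dimension is $(|I|-1)(d+1)\le d^2-1$. Define the polytopes

$$K_I^0=\{\ell\in E_I: |\ell_i|\le1\text{ on }F\text{ for all }i\in I\},$$
$$K_I=\{\ell\in K_I^0:\ell_i\le0\text{ on }V_i\text{ for all }i\in I\}.$$

Their volumes are taken in $E_I$. Call $I$ *separated* if $V_i\ne\emptyset$ for all $i\in I$ and $W_I=\emptyset$.

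The label $i$ is *useful* at a point $x\in F$ if at least one of the following conditions holds:

- (a) $V_i=\emptyset$;
- (b) for some separated $I$ containing $i$,
$$\operatorname{vol}\{\ell\in K_I:\ell_i(x)\le0\}<\tfrac23\operatorname{vol}K_I;$$
- (c) $\displaystyle \operatorname{vol}\big(U\cap\operatorname{co}(W_i\cup\{x\})\big)>\frac{\operatorname{vol}U}{2(d+1)\binom pd}$.

The next trial is made at a point of $F$ where all $p+1$ labels are useful. The next three lemmas show that such a point exists.

**Lemma 2.1.** If $I$ is separated, then $K_I$ contains a translate of $\tau K_I^0$, where $\tau=\varepsilon/(2n)^3$.

**Proof.** Choose $x\in F$ and $y_i\in V_i$ $(i\in I)$ to minimize $\rho=(\sum_{i\in I}|x-y_i|^2)^{1/2}$. Then $x$ is the mean of the $y_i$, and $y_i$ is the Euclidean projection of $x$ onto $V_i$. Also $\rho>\delta$, because $x\notin W_I$. Put

$$\ell_i(y)=\frac{\langle x-y_i,\;y-y_i\rangle}{\rho}-\frac{\rho}{|I|}.$$

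Since $\sum_i(x-y_i)=0$, we have $\sum_i\ell_i\equiv0$. The projection property gives $\ell_i\le-\rho/|I|\le-\delta/n$ on $V_i$. Since $F$ has Euclidean diameter at most $\sqrt n$, we have $|\ell_i|\le2\sqrt n$ on $F$. As $\tau=\delta/(4n^2)\le1/2$, it follows that $\ell/(4\sqrt n)+\tau K_I^0\subset K_I$. □

**Lemma 2.2.** Let $F$ be a polytope of dimension $d$, where $1\le d\le p$. For $i=0,\dots,p$, let $W_i\subset F$ be compact and convex and let $B_i\subset F$ be closed; empty sets are allowed. Suppose that

- (i) the sets $B_i$ cover $F$, and the sets $B_i\cap W_i$ cover $\partial F$;
- (ii) $W_I\ne\emptyset$ whenever $1\le|I|\le d$ and $B_I\ne\emptyset$.

Then $F\setminus\bigcup_iW_i$ is covered by at most $(d+1)\binom pd$ sets of the form $\operatorname{co}(W_i\cup\{x\})$ with $x\in B_i$.

**Proof.** Let $\mathcal N$ be the simplicial complex whose simplices are the sets $I$ with $1\le|I|\le d+1$ and $B_I\ne\emptyset$. For each simplex choose a point $w_I$, taking $w_I\in W_I$ if $|I|\le d$ and $w_I\in B_I$ if $|I|=d+1$. Let $\psi:\mathcal N\to F$ send the barycentre of $I$ to $w_I$ and be affine on each simplex of the barycentric subdivision. Such a simplex corresponds to a chain of index sets, and these have an index in common. Hence the image of the closed simplex $I$ satisfies

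$$(2.4)\qquad \psi(I)\subset\bigcup_{i\in I}W_i\quad(|I|\le d),\qquad \psi(I)\subset\bigcup_{i\in I}\operatorname{co}(W_i\cup\{w_I\})\quad(|I|=d+1).$$

By compactness, every small enough $h>0$ has the following property: if a set of diameter at most $h$ meets each $B_i$, $i\in I$, then $B_I\neq\emptyset$. Triangulate $F$ with simplices of diameter at most $h$. Give each vertex $v$ of the triangulation an index $i$ with $v\in B_i$, and with $v\in B_i\cap W_i$ if $v\in\partial F$. This defines a simplicial map $\lambda:F\to\mathcal N$.

We use chains and homology modulo $2$. Let $[\partial F]$ be the sum of the $(d-1)$-simplices in $\partial F$. It is a boundary in $F$, so its image $z=\lambda_\#[\partial F]$ is a boundary in $\mathcal N$. Choose a $d$-chain $\alpha$ of $\mathcal N$ with $\partial\alpha=z$ and with as few simplices as possible. The boundaries of its simplices are linearly independent, since a subfamily whose boundaries sum to zero could be removed.

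In the full simplex on $\{0,\dots,p\}$, the boundaries of all $d$-simplices are spanned by those of the $\binom pd$ $d$-simplices containing $0$. This follows from $\partial\partial(J\cup\{0\})=0$ for $0\notin J$. Therefore $\alpha$ has at most $\binom pd$ simplices.

Let $u\in F$ be at distance more than $h$ from every $W_i$. By (i), $u\notin\partial F$. Take $y\in\partial F$ and a boundary simplex containing it. By (2.4), $\psi(\lambda(y))\in W_i$ for the index $i$ of some vertex of this simplex. That vertex lies in $W_i$, so $y$ is within distance $h$ of $W_i$. By convexity the whole segment from $y$ to $\psi(\lambda(y))$ is within distance $h$ of $W_i$, and so it avoids $u$.

Thus the restriction of $\psi\circ\lambda$ to $\partial F$ is homotopic in $\operatorname{aff}F\setminus\{u\}$ to the inclusion. It therefore sends $[\partial F]$ to a nonzero homology class of that space. On the other hand, $z$ is a boundary in the subcomplex consisting of the $(d-1)$-skeleton of $\mathcal N$ and the simplices of $\alpha$. So the image of this subcomplex under $\psi$ must contain $u$. By (2.4), $u\in\operatorname{co}(W_i\cup\{w_J\})$ for some simplex $J$ of $\alpha$ and some $i\in J$.

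There are only finitely many possible chains $\alpha$. Letting $h\to0$ along a sequence for which $\alpha$ stays the same completes the proof. □

**Lemma 2.3.** As long as (2.3) holds, the points of $F$ at which all labels are useful form a nonempty, relatively open set.

**Proof.** Let $B_i$ be the set of points of $F$ at which the label $i$ is not useful. Since $|I|\ge2$ in (b), the functional $\ell\mapsto\ell_i(x)$ is nonzero on $E_I$. The left-hand sides of (b) and (c) are therefore both continuous in $x$, and $B_i$ is closed. It remains to show that the sets $B_i$ do not cover $F$.

Suppose that they do. None of (a), (b), (c) holds at a point of $V_i$, so $V_i\subset B_i\cap W_i$. As the sets $V_i$ cover $\partial F$, condition (i) of Lemma 2.2 holds.

To check (ii), let $x\in B_I$ with $1\le|I|\le d$. Since (a) fails, $V_i\ne\emptyset$ for all $i\in I$. If $W_I=\emptyset$, then $|I|\ge2$ and $I$ is separated, so $K_I$ has positive volume by Lemma 2.1. Its centroid $\bar\ell$ satisfies $\sum_i\bar\ell_i(x)=0$, so $\bar\ell_i(x)\ge0$ for some $i\in I$. By Grünbaum's theorem [5], a closed halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. Hence

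$$\operatorname{vol}\{\ell\in K_I:\ell_i(x)\le0\}\le(1-1/e)\operatorname{vol}K_I<\tfrac23\operatorname{vol}K_I,$$

contrary to $x\in B_i$. This proves (ii).

By Lemma 2.2, $U$ is covered by at most $(d+1)\binom pd$ sets $\operatorname{co}(W_i\cup\{x\})$, for each of which (c) fails. So $\operatorname{vol}U\le\frac12\operatorname{vol}U$, contradicting (2.3). □

A suitable point can thus be found by scanning any dense sequence in $F$. This involves only volumes of known polytopes and needs no queries. We do not bound its arithmetic cost.

**Lemma 2.4.** However the labels are assigned, the covering procedure achieves (2.1) after at most $13r^2N\ln(2n/\varepsilon)$ trials.

**Proof.** Put $\omega=\ln(2n/\varepsilon)>1$, so that $\ln(1/\delta)=\omega$ and $\ln(1/\tau)\le3\omega$. Consider the treatment of a face of dimension $d$, $1\le d\le r$. During it the sets $V_i,W_i$ only grow, and the sets $K_I,U$ only shrink. When $x$ receives the label $i$, the new $V_i$ contains $x$ and the new $W_i$ contains $\operatorname{co}(W_i\cup\{x\})$. The label received is always useful, so every trial falls under (a), (b) or (c).

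Case (a) occurs at most $p+1$ times.

Each occurrence of (b) with a given $I$ multiplies $\operatorname{vol}K_I$ by less than $2/3$. Just before it, $\operatorname{vol}K_I\ge\tau^{d^2-1}\operatorname{vol}K_I^0$ by Lemma 2.1. So the number of occurrences with this $I$ is at most

$$1+\frac{3(d^2-1)\omega}{\ln(3/2)}\le8d^2\omega .$$

Each occurrence of (c) multiplies $\operatorname{vol}U$ by less than $1-1/\big(2(d+1)\binom pd\big)$. By (2.3), the number of occurrences is at most

$$1+2d(d+1)\binom pd\omega\le5d^2\binom pd\omega .$$

The face therefore takes at most $13d^2\omega\sum_{j\le d}\binom{p+1}j$ trials. Summing over the faces and adding one trial for each vertex gives the bound.

By (2.2), the sets $Q_i+\varepsilon C$ now cover all faces of dimension at most $r$. We extend this to higher dimensions by induction. Let $F$ have dimension $d\ge p+1$, let its boundary be covered, and suppose that $u\in F$ is not covered. For each $i$ choose $a_i$ with $\langle a_i,y-u\rangle<0$ for all $y\in Q_i+\varepsilon C$. There is a nonzero vector $v$ parallel to $F$ and orthogonal to $a_1,\dots,a_p$, and we may take $\langle a_0,v\rangle\ge0$. The ray from $u$ in the direction $v$ meets $\partial F$ at an uncovered point, a contradiction. This proves (2.1). □

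### 3. CONVERGENCE OF THE ALGORITHM

Recall that the only assumptions on the data are that $f$ is linear, $S$ is a polytope, and the sets $G_i$ are open and convex.

**Theorem 1.** With Rule T, the algorithm stops if and only if $(\mathrm R_p)$ is infeasible. Otherwise it generates points $z^k\in S$ such that

$$(3.1)\qquad f(z^k)\le\gamma+L\varepsilon_k,\qquad \operatorname{dist}\big(z^k,\{g_i\ge0\}\big)\le2n\varepsilon_k\quad(i=1,\dots,p).$$

Moreover, there is a constant $\theta$, depending on the problem but not on $k$, such that

$$(3.2)\qquad \operatorname{dist}(z^k,D^*)\le\theta\varepsilon_k\le\theta\exp\Big(-\frac{T_k}{39(n+1)r^2N}\Big),$$

where $T_k$ is the number of tests made in Steps $0,\dots,k$. In particular, $f(z^k)\to\gamma$ and every cluster point of $z^k$ is optimal.

**Proof.** Consider the end of Step $k$. If a point $x$ has a label $i\ge1$, then $x+\varepsilon_k\Sigma\subset G_i$. By convexity $Q_i+\varepsilon_kC\subset G_i$, so (2.1) gives

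$$D\subset Q_0+\varepsilon_kC .$$

If the label $0$ has not occurred, then $D=\emptyset$. If $D\ne\emptyset$, the inclusion yields the first inequality of (3.1).

Whenever $z^k$ is defined, each constraint is satisfied at some vertex of $z^k+\varepsilon_k\Sigma$. This yields the second inequality. Since the sets $\{g_i\ge0\}$ are closed, any cluster point of an infinite sequence $z^k$ is feasible. As $S$ is compact, the algorithm must therefore stop when $D=\emptyset$.

Next, $\varepsilon_l=(2n)^{-2^l}$, so

$$\sum_{l=0}^k\ln(2n/\varepsilon_l)=(2^{k+1}+k)\ln(2n)\le3\ln(1/\varepsilon_k).$$

A trial uses $n+1$ tests, so Lemma 2.4 gives $T_k\le39(n+1)r^2N\ln(1/\varepsilon_k)$. This is the second inequality of (3.2).

For the first we need an error bound. Bounds of this type are known for systems of concave inequalities (see [10]); we prove the version required here. Let $D\ne\emptyset$, put $G_0=\{f>\gamma\}$, and define

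$$h_0=\max\{0,f-\gamma\},\qquad h_i=\operatorname{dist}(\,\cdot\,,R^n\setminus G_i)\quad(i\ge1),\qquad h=\max_{0\le i\le p}h_i .$$

Each $h_i$ is continuous, positive exactly on $G_i$, and concave on $G_i$. The zeros of $h$ in $S$ form $D^*$. For each face $F$ and each nonempty $I$ with $F\cap G_I\ne\emptyset$, fix a point $w_{F,I}\in F\cap G_I$. There are finitely many such points, so for some $\eta>0$ we have $h_i(w_{F,I})\ge3\eta$ whenever $i\in I$. We claim that

$$(3.3)\qquad \operatorname{dist}(x,D^*)\le h(x)/\eta\qquad(x\in S).$$

As $S$ has diameter at most $1$, we may assume that $h(x)<\eta$. Let $y$ minimize $h(y)+\eta\|y-x\|$ over $S$. Then $h(y)<\eta$.

Suppose that $h(y)>0$. Let $I=\{i:h_i(y)=h(y)\}$, let $F$ be the face having $y$ in its relative interior, and put $y_t=y+t(y-w_{F,I})$. For small $t>0$ we have $y_t\in F\cap G_I$, and concavity gives

$$h_i(y_t)\le(1+t)h_i(y)-t\,h_i(w_{F,I})\le h(y)-2\eta t\qquad(i\in I).$$

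For $i\notin I$ and small $t$, the bound $h_i(y_t)\le h(y)-2\eta t$ holds by continuity. Since $\|y_t-y\|\le t$, this contradicts the choice of $y$.

Hence $y\in D^*$ and $\eta\|y-x\|\le h(x)$, which proves (3.3). By (3.1), we may take $\theta=\max\{L,2n\}/\eta$. □

For index queries we compare with the points that are *feasible with margin $\varepsilon$*, in the spirit of Tuy's essential optimality [17]. They form the set

$$D_\varepsilon=\{x\in S:\ S\cap(x+\varepsilon C)\subset D\}.$$

**Theorem 2.** With Rule I and $0<\varepsilon\le1/2$, the covering procedure makes at most $13r^2N\ln(2n/\varepsilon)$ index queries. If $D_\varepsilon\ne\emptyset$, one of the queried points $z$ satisfies

$$z\in D,\qquad f(z)\le\inf_{D_\varepsilon}f+L\varepsilon .$$

If some optimal solution is a limit of interior points of $D$, then the algorithm produces a feasible $z^k$ for all large $k$, $f(z^k)\to\gamma$, and every cluster point of $z^k$ is optimal.

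**Proof.** The number of queries is given by Lemma 2.4. For $i\ge1$ we have $Q_i\subset S\cap G_i$, so $Q_i+\varepsilon C$ misses $D_\varepsilon$. By (2.1), $D_\varepsilon\subset Q_0+\varepsilon C$. The best point with label $0$ therefore has the stated properties.

An interior point $x$ of $D$ lies in $D_{\varepsilon_k}$ for all large $k$, so $\limsup f(z^k)\le f(x)$. Letting $x$ tend to an optimal solution gives $\limsup f(z^k)\le\gamma$. The remaining assertions follow because $z^k\in D$ and $D$ is closed. □

The following example shows that the last hypothesis of Theorem 2 cannot simply be dropped. Let $S=[0,1]$, $f(x)=x$ and $p=2$. A deterministic method can query only countably many points, over all possible sequences of answers. Choose $t\in(0,1)$ different from all of them, and let $G_2=(t,1)$. If $G_1=(-\infty,t)$, the optimal solution is $t$. If $G_1=(-\infty,1)$, it is $1$. In both problems an index query may return $1$ on $[0,t)$ and $2$ on $(t,1)$, and the method then never distinguishes them.

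### 4. OPTIMALITY OF THE NUMBER OF QUERIES

In this section $S$ is *nondegenerate*, that is, each vertex lies on exactly $n$ facets.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $S$ be nondegenerate, let $p\ge2$, and let $\varepsilon$ be small enough in terms of $S$ and $p$. Suppose that a method, possibly randomized, makes at most $T$ queries and returns a feasible point with probability at least $1/2$ whenever $D_\varepsilon\ne\emptyset$. Then

$$T\ge c^nN\ln(1/\varepsilon).$$

This holds in each of the following settings:

- (A) the queries are tests, and the $g_i$ are polyhedral convex functions;
- (B) the queries are index queries, and the $g_i$ are affine functions.

The proof uses special coverings of $S$. Let $P_1,\dots,P_p\subset S$ be polytopes, possibly empty, that cover $S$. Call a point $w\in S$ *critical* if it is not a vertex of $S$, lies in at most $n+1$ of the $P_i$, and is a vertex of each $P_i$ containing it.

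**Lemma 4.1.** If $S$ is nondegenerate and $p\ge2$, some such covering has at least $c_1^nN$ critical points, where $c_1>0$ is an absolute constant.

**Proof.** For $d\le p$ we have $\sum_{j\le d}\binom{p+1}j\le2\sum_{j\le d}\binom pj\le2^{d+1}\binom pd$. It is therefore enough to construct, for each $d\le r$, a covering with at least $c_2^nN_d\binom pd$ critical points, where $c_2>0$ is absolute. Each vertex of $S$ lies on $\binom nd\le2^n$ faces of dimension $d$.

*Case 1: $d=0$ or $p<5d$.* Here $N_d\binom pd\le2^{6n}N_0$. Colour the vertices of $S$ with two colours so that at least half of the edges join different colours; a random colouring does this on average. For $i=1,2$, let $P_i$ be the convex hull of the vertices of colour $i$ and the barycentres of all faces of positive dimension. Let the other $P_i$ be empty.

Every simplex of the barycentric subdivision of $S$ lies in $P_1$ or in $P_2$. On an edge with two colours, each of $P_1,P_2$ cuts out a half-edge, so the midpoint is critical. This gives at least $N_1/2\ge N_0/4$ critical points.

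*Case 2: $d\ge1$ and $p\ge5d$.* Put $s=\lfloor p/(5d)\rfloor$, so that $\binom pd\le(ep/d)^d\le(10e)^ds^d$. We first cover a $d$-simplex by a perturbed grid of slabs.

Work in the space $\{y\in R^{d+1}:y_0+\dots+y_d=0\}$. Let $\Gamma$ be the set of its $s^d$ integer points $j$ with $1\le j_1,\dots,j_d\le s$. Put $\beta=1/(d+2)$, and let $\Delta$ be a simplex whose interior contains all the small simplices

$$\Delta_j=\{y:y_k\ge j_k-\beta,\ k=0,\dots,d\}\qquad(j\in\Gamma).$$

For $k=0,\dots,d$ and each value $a$ taken by $j_k$ on $\Gamma$, define the slab

$$Y_{k,a}=\{y\in\Delta:\ a-1+\beta\le y_k\le a-\beta\}.$$

For $k=1,\dots,d$, take also the two outer pieces $\{y\in\Delta:y_k\le\beta\}$ and $\{y\in\Delta:y_k\ge s+\beta\}$. Altogether these are $2ds+d+1\le p-1$ polytopes.

Suppose that $y\in\Delta$ lies in none of them. Then for some $j\in\Gamma$ we have $|y_k-j_k|<\beta$ for all $k\ge1$. Hence $|y_0-j_0|<d\beta<1-\beta$, and $y\notin Y_{0,j_0}$ forces $y_0>j_0-\beta$. So $y\in\Delta_j$.

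For small $\eta>0$ define points $w^j\in\Delta_j$ by

$$w^j_k=j_k+\eta\big((d+1)j_k^2-|j|^2\big)\qquad(k=0,\dots,d),$$

and enlarge each slab to $P_{k,a}=\operatorname{co}(Y_{k,a}\cup\{w^j:j_k=a\})$. The $k$th facet of $\Delta_j$ lies in $Y_{k,j_k}$, and $\Delta_j$ is the union of the pyramids with apex $w^j$ over its facets. So the enlarged slabs and the outer pieces cover $\Delta$.

On $P_{k,a}$ we have $a-1+\beta\le y_k\le a+O(\eta)$. For small $\eta$, the point $w^j$ therefore lies only in the $d+1$ polytopes $P_{k,j_k}$. To see that it is a vertex of each, put $\xi(y)=y_k+2\eta\langle j,y\rangle$. Then $\xi\le\xi(w^j)-\beta+O(\eta)$ on $Y_{k,j_k}$, and

$$\xi(w^{j'})-\xi(w^j)=-\eta|j'-j|^2+O(\eta^2)\qquad\text{whenever } j'_k=j_k .$$

So $w^j$ is the unique maximizer of $\xi$ on $P_{k,j_k}$.

We now place copies of this covering on many faces of $S$. Choose a vertex $v_F$ of each $d$-face $F$. Join distinct $d$-faces $F,F'$ if $v_F\in F'$ or $v_{F'}\in F$. This graph has average degree at most $2^{n+1}-2$. By Turán's theorem it has an independent set $\mathcal F$ with $|\mathcal F|\ge N_d/2^{n+1}$.

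For each $F\in\mathcal F$, cut off from $S$ a small $n$-simplex $S_F$ at $v_F$ by a hyperplane. Make these simplices pairwise disjoint, and make $S_F$ disjoint from every other face in $\mathcal F$. The truncated polytope is one member of our covering.Identify each $d$-simplex $S_F\cap F$ affinely with $\Delta$. For a polytope $P$ of the covering of $\Delta$, let $P^F$ be its copy in $F$. Let $\hat P$ be the convex hull, over all $F\in\mathcal F$, of the copies $P^F$ and of the vertices of $S_F$ outside $F$. The polytopes $\hat P$ cover every $S_F$. Since $F$ is a face of $S$ and misses the other small simplices, $\hat P\cap F=P^F$, and this is a face of $\hat P$. The copies of the points $w^j$ lie outside the truncated polytope, so all $|\mathcal F|s^d$ of them are critical. □

**Proof of Theorem 3.** Take the covering of Lemma 4.1, with critical points $w_1,\dots,w_M$. We shall move each critical point by a hidden amount and open a small feasible region at one of them.

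*The instances.* For each $\nu$, choose a vector $e_\nu$ with $\|e_\nu\|=1$ that is parallel to the smallest face of $S$ containing $w_\nu$. For each $P_i$ containing $w_\nu$, choose an affine function $\xi_{\nu i}$ that vanishes at $w_\nu$ and is negative on the rest of $P_i$. The admissible gradients form a nonempty open cone, so we can arrange that $\xi_{\nu i}(w_\nu+e_\nu)=\pm1$. Let $\Lambda\ge1$ be a Lipschitz constant for all these functions.

Choose $R>0$ such that the cubes $w_\nu+2RC$ are pairwise disjoint, and such that the $\nu$th cube misses every $P_i$ and every facet hyperplane of $S$ not containing $w_\nu$. By compactness, there is $0<\sigma\le R/2$ such that

$$(4.1)\qquad \xi_{\nu i}(x)<-2\sigma\quad\text{whenever}\quad\operatorname{dist}(x,P_i)\le2\sigma\ \text{ and }\ \|x-w_\nu\|\ge R .$$

Assume that $H=\lfloor\sigma/(3\Lambda\varepsilon)\rfloor\ge2$. Let $t=(t_1,\dots,t_M)$ have independent coordinates, each uniform on the $H$ numbers $3\Lambda\varepsilon,6\Lambda\varepsilon,\dots,3H\Lambda\varepsilon$. Put $\zeta_{\nu i}(x)=\xi_{\nu i}(x-t_\nu e_\nu)=\xi_{\nu i}(x)\mp t_\nu$ and

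$$Z_i=\{x:\ \operatorname{dist}(x,P_i)<2\sigma,\ \ \zeta_{\nu i}(x)<\Lambda\varepsilon\ \text{ for all }\nu\text{ with }w_\nu\in P_i\}.$$

For the instance $(t,\nu)$, obtain $G_i$ from $Z_i$ by tightening the inequality with this one index $\nu$, if it is present, to $\zeta_{\nu i}(x)<-\Lambda\varepsilon$. Each $G_i$ has the form $\{g_i<0\}$ with $g_i$ polyhedral and convex. By (4.1), both versions of the $\nu$th inequality are redundant at points with $\|x-w_\nu\|\ge R$.

The sets $Z_i$ cover $S$. Indeed, if $x\in S$ is at distance at least $R$ from all critical points, then $x\in P_i$ implies $x\in Z_i$. If $\|x-w_\nu\|<R$, then $x'=x-t_\nu e_\nu$ lies in $S\cap(w_\nu+2RC)$, because $e_\nu$ is parallel to every facet through $w_\nu$. So $x'$ lies in some $P_i$, and this $P_i$ contains $w_\nu$. Then $\zeta_{\nu i}(x)=\xi_{\nu i}(x')\le0$, and $x\in Z_i$.

In the instance $(t,\nu)$, the cube $w_\nu+t_\nu e_\nu+\varepsilon C$ misses every $G_i$. If $w_\nu\in P_i$, this is because $\zeta_{\nu i}\ge-\Lambda\varepsilon$ on the cube. Otherwise the cube is at distance at least $2R-2\sigma\ge2\sigma$ from $P_i$. Its centre lies in $S$, so $D_\varepsilon\ne\emptyset$.

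These are the instances for (A). For (B), let the constraint $i$ remove an open halfspace that contains $G_i$ and misses this cube, so that again $D_\varepsilon\ne\emptyset$. An index query at $x$ returns the least $i$ with $x\in G_i$ if there is one, and any correct answer otherwise. All these answers are correct for the affine constraints.

*The count.* Let $\nu$ be uniform and independent of $t$. Fix the random choices of the method so that it succeeds with probability at least $1/2$ over $(t,\nu)$. Regard its output as one more query. The *reference run* is the run in which queries are answered from the sets $Z_i$ instead of the sets $G_i$, cut off after $T+1$ queries. It depends on $t$ but not on $\nu$.

For a query $x$ of the reference run with $\|x-w_\mu\|<R$, record which of the intervals

$$(-\infty,-\Lambda\varepsilon),\qquad[-\Lambda\varepsilon,\Lambda\varepsilon),\qquad[\Lambda\varepsilon,\infty)$$

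contains each of the numbers $\zeta_{\mu i}(x)$. For other queries record nothing. The records determine the answers, and hence the run. Each record compares a single $t_\mu$ with at most $2(n+1)$ known thresholds, so it has at most $2n+3$ possible values. The whole sequence of records therefore has entropy at most $(T+1)\ln(2n+3)$.

Say that the query *hits* $\mu$ if the middle interval occurs. Since the possible values of $t_\mu$ are $3\Lambda\varepsilon$ apart, a hit determines $t_\mu$.

In the instance $(t,\nu)$, every point of $Z_i\setminus G_i$ hits $\nu$. So if the reference run never hits $\nu$, the run on this instance is identical to it, and its output is infeasible because the $Z_i$ cover $S$. Writing $\pi_\nu$ for the probability that the reference run hits $\nu$, we conclude that $\sum_\nu\pi_\nu\ge M/2$.

Given the records, the conditional entropy of $t_\nu$ is at most $(1-\pi_\nu)\ln H$. Since $t$ has entropy $M\ln H$, subadditivity gives

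$$(T+1)\ln(2n+3)\ \ge\ M\ln H-\sum_\nu(1-\pi_\nu)\ln H\ \ge\ \tfrac12M\ln H .$$

Finally, $M\ge c_1^nN$, and $\ln H\ge\frac12\ln(1/\varepsilon)$ for small $\varepsilon$. The theorem follows. □

**Remark.** Fix $n\ge2$ and let $p\ge2$. By Theorems 2 and 3, the task of Theorem 2 needs $\Theta(N\ln(1/\varepsilon))$ queries on every nondegenerate polytope once $\varepsilon$ is small. The constants depend only on $n$. For this task, being told all the violated constraints rather than an arbitrary one therefore saves at most a constant factor in the worst case.

For a cube or a simplex, $N=\Theta(p^n)$. For a polytope with $m$ facets, the bound $N_d\le\binom m{n-d}$ and the upper bound theorem [13] give $N_d=O(m^{\min\{n-d,\lfloor n/2\rfloor\}})$. The duals of cyclic polytopes are nondegenerate and attain these orders. The worst case over polytopes with $m$ facets is thus, for small $\varepsilon$,

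$$\Theta\big(p^{\lceil n/2\rceil}(m+p)^{\lfloor n/2\rfloor}\ln(1/\varepsilon)\big).$$
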